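# How Much Variance Can Sparse Linear Auto-Encoders Explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magdon-Ismail and Boutsidis showed that $k$ features, each built from $r$ variables, can come within a factor $1+O(k/r)$ of the information loss of PCA. They also converted loss guarantees into guarantees on explained variance, but the conversion gives nothing when $r$ is below the effective rank of the data. This leaves two questions.

(i) What fraction of the variance explained by PCA can $r$-sparse features always keep?

(ii) How much of it comes from optimizing the decoder instead of tying it to the encoder?

We answer both up to constant factors for all $k$ and $r$, and with the sharp leading constant when $k\le r$ and the features are sparse. Let $\psi(t)=kt(1-t^{2/k})$. With a tied decoder in dimension $d$, the worst-case fraction is asymptotic to $\psi(r/d)$. With the optimal decoder on data of rank $\rho$, it is asymptotic to $2\sqrt{\psi(r/\rho)}$. A third formula gives the answer in terms of effective rank. Our hard instances apply to all sparse encoders, including ill-conditioned ones with overlapping supports. An iterative algorithm matches them, whereas every reduction to selecting $r$ columns misses them by an unbounded factor.

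## 1 Introduction

A linear auto-encoder maps a data matrix $X\in\mathbb R^{n\times d}$ to $k$ features $XH$, where $H\in\mathbb R^{d\times k}$, and reconstructs it as $XHG$. The encoder $H$ is *$r$-sparse* if each of its columns has at most $r$ non-zero entries. Traditional sparse PCA uses the symmetric decoder $G=H^\dagger$. Magdon-Ismail and Boutsidis [10] argued for using the best decoder, and studied the information loss $\ell(H,X)=\min_G\|X-XHG\|_F^2$. Each choice of decoder has its own notion of explained variance.

**Definition 1 (Explained variance).** Let $P_M$ denote the orthogonal projection onto the column span of $M$. The *explained variance* and the *symmetric explained variance* of $H$ are
$$
\mathrm{ev}(H,X)=\|P_{XH}X\|_F^2=\|X\|_F^2-\ell(H,X),\qquad \mathrm{sv}(H,X)=\|XP_H\|_F^2 .
$$

Both are at most $\|X_k\|_F^2$, where $X_k$ is the best rank-$k$ approximation of $X$, and PCA attains this value. Define the *effective rank*
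$$
s(X)=k\,\|X\|_F^2/\|X_k\|_F^2 .
$$
For $k=1$ this is the stable rank.

The main algorithm of [10, Theorem 7] has expected loss at most $(1+\frac{5k}{r-5k})\|X-X_k\|_F^2$ for $r>5k$. Subtracting from $\|X\|_F^2$, as in [10, Theorem 2], shows that it keeps a fraction
$$
1-\frac{5(s(X)-k)}{r-5k}
$$
of the variance explained by PCA. This is positive only for $r>5s(X)$. For example, if ten principal components explain a tenth of the total variance, the guarantee begins at five hundred variables per feature. Better constants would not remove the difficulty: even a loss factor of $1+k/r$ says nothing for $r\le s(X)-k$. We determine what is possible at these smaller sparsities.

> **Problem: Worst-case explained variance.** Given $k$ and $r$, determine
> $$
> R_{\rm rank}(\rho)=\inf_{\operatorname{rank}X\le\rho}\ \sup_H\frac{\mathrm{ev}(H,X)}{\|X_k\|_F^2},\qquad
> R_{\rm eff}(s)=\inf_{s(X)\le s}\ \sup_H\frac{\mathrm{ev}(H,X)}{\|X_k\|_F^2},
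> $$
> $$
> R_{\rm sym}(d)=\inf_{X\text{ has }d\text{ columns}}\ \sup_H\frac{\mathrm{sv}(H,X)}{\|X_k\|_F^2}.
> $$
> Here $X\ne0$, and $H$ ranges over all $r$-sparse encoders with $k$ columns.

The first two ratios place no limit on the number of columns of $X$. The third needs such a limit, because on the all-ones matrix the symmetric fraction tends to zero as $d$ grows.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\langle Y,Z\rangle=\operatorname{Tr}(Y^TZ)$. The SVD of $X$ is $U\Sigma V^T$. The matrix $V_k\Sigma_k$ consists of the first $k$ columns of $V\Sigma$, padded with zero columns if necessary. Lists of eigenvalues are likewise padded with zeros. For symmetric $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues by zero. The *combined sparsity* of $H$ is its number of non-zero rows.

The letter $C$ and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $t_0>0$ is a sufficiently small absolute constant. Put
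$$
\psi(t)=kt\,(1-t^{2/k}),\qquad
\Psi(m)=\frac{k+r\min\{k,\ln(em/r)\}}{m},\qquad
\delta(t)=\frac{\ln\ln(1/t)}{\ln(1/t)} .
$$
Note that $\Psi(m)\le2$ for $m\ge\max\{k,r\}$, and that $\delta$ is increasing on $(0,t_0]$. By concavity,
$$
1-e^{-\alpha z}\ge\alpha(1-e^{-z})\qquad(z\ge0,\ 0\le\alpha\le1). \tag{1}
$$
Together with $1-e^{-z}\le z$, this gives
$$
1-t^2\le k(1-t^{2/k})\le 2\ln(1/t). \tag{2}
$$

### 1.2 Outline of Results

**Sharp Trade-off between Sparsity and Variance.** Our main result, Theorem 9, is summarized below. The middle column holds whenever $\rho,s,d\ge\max\{k,r\}$. The last column holds up to a factor $1+O(\delta(t))$, uniformly over $1\le k\le r$.

| Ratio | Order, for all $k,r$ | Asymptotic value as $t\to0$ |
|---|---|---|
| $R_{\rm rank}(\rho)$ | $\sqrt{\Psi(\rho)}$ | $2\sqrt{kt(1-t^{2/k})}$, where $t=r/\rho$ |
| $R_{\rm eff}(s)$ | $\Psi(s)$ | $kt(1-t^{4/k})$, where $t=r/s$ |
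| $R_{\rm sym}(d)$ | $\Psi(d)$ | $kt(1-t^{2/k})$, where $t=r/d$ |

When $k\gg\ln(1/t)$, the three values become $\sqrt{8t\ln(1/t)}$, $4t\ln(1/t)$ and $2t\ln(1/t)$. In particular, optimizing the decoder turns a worst-case fraction $\psi$ into $2\sqrt\psi$.

**Lower Bound on Sparsity.** The hard instances come from a $k$-dimensional subspace that is far from every subspace spanned by $k$ sparse vectors (Theorem 7). Nothing is assumed about the supports or the conditioning of those vectors. One consequence is that, when $k=o(\rho)$, keeping any fixed fraction of the variance on all rank-$\rho$ inputs requires $r=\Omega(\rho)$.

**Iterative Encoders Are Optimal, and Batch Encoders Are Not.** We attain the bounds by adding one feature at a time (Theorem 4). The batch algorithm of [10] gives all features the same support. Every such algorithm loses a factor $\Omega(\min\{k,\ln(1/t)\})$ in the last two rows of the table, and the square root of this factor in the first (Corollary 10).

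**Exact Answer for One Feature.** For $k=1$ and $r\le\rho$, we show that $R_{\rm rank}(\rho)=2\sqrt r/(\sqrt r+\sqrt\rho)$ (Theorem 11).

### 1.3 Discussion of Related Work

**Guarantees Relative to PCA.** The closest work is [10], which builds on column subset selection [2, 5]; see also [8]. These papers bound the loss, so the obstacle described above applies to them. The lower bound argument in [10] concerns combined sparsity, whereas we must handle $k$ different supports.

For $k=1$, two of our ratios are already understood. The identity $R_{\rm sym}(d)=r/d$ is folklore: truncating the top eigenvector achieves it, and the all-ones matrix used in [10] shows it is tight. A guarantee of order $r/s$ follows from the norm-squared sampling of Frieze, Kannan and Vempala [7]. We know of no earlier determination of $R_{\rm rank}$, even for $k=1$, or of the other two ratios for general $k$.

**Other Guarantees for Explained Variance.** Merola [11] proposed maximizing $\mathrm{ev}$ under cardinality constraints and gave search procedures. Altschuler et al. [1] analyze greedy column selection for this objective, relative to the best subset of columns. For the traditional objective, Chan, Papailiopoulos and Rubinstein [3] and Cory-Wright and Pauphilet [4] compare with the best sparse solution. Hu et al. [9] bound explained variance in terms of the deviation of the loadings from rotated PCA loadings.

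**Techniques.** Our outer loop is the iterative scheme of [10], with a different inner step. Choosing a support from the large entries of $Bg$, for a low-dimensional direction $g$, is familiar from low-rank sparse PCA [12]. We combine it with sampling in the style of [7] and a reweighting of the directions.

Signal plus isotropic noise is the usual form of a hard instance for column selection [2, 5]. Our task is to analyze a suitable signal subspace. Vu and Lei [14] treat subspaces with *orthonormal* sparse bases, but orthonormalizing a general encoder destroys its sparsity. The covering bounds of Zhang and Kileel [16] apply to general polynomial images, but contain a logarithm of the ambient dimension that we cannot afford. We instead combine Warren's theorem [15] with the random separation argument of Dudley [6]. The expression $1-t^{2/k}$ is familiar from Shannon's Gaussian rate-distortion function: it is the share of the energy of a $k$-dimensional vector that $\ln(1/t)$ nats can describe.

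## 2 Optimal Explained Variance

We first construct the encoders, then the hard instances, and then show that the two match.

### 2.1 Sampling One Sparse Feature

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^k$, and let $p(c)=\mu\{g:g_1^2\ge c\}$. For $m>0$ define
$$
\omega(m)=\max\left\{\frac km,\ \max_{0\le c\le1}\frac{k\,c\,p(c)}{\bigl(1+\sqrt{m\,p(c)/r}\bigr)^2}\right\}.
$$
The next lemma finds a sparse vector that is large for a rank-$k$ quadratic form, relative to a form of bounded trace.

**Lemma 2.** Let $B\in\mathbb R^{d\times k}$ be non-zero, and let $0\preceq N\preceq I_d$ with $\operatorname{Tr}N\le m$. There is an $r$-sparse vector $h$ with $B^Th\ne0$ and
$$
|B^Th|^2\ \ge\ \frac{\omega(m)}k\,\|B\|_F^2\;h^TNh .
$$

*Proof.* Let $b_i$ be the rows of $B$. Discard the coordinates with $b_i=0$. If a remaining coordinate has $N_{ii}=0$, take $h=e_i$. Otherwise choose positive weights $w_i\ge N_{ii}$ with $\sum_iw_i\le m$, for instance $w_i=N_{ii}$.

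Some $i$ has $|b_i|^2/w_i\ge\|B\|_F^2/m$, so $h=e_i$ works if $\omega(m)=k/m$. In the other case, let $c$ attain the inner maximum, and put $p=p(c)$ and $\kappa=\sqrt{pmr}$. For unit vectors $g$ define
$$
K_i=\{g:\langle b_i,g\rangle^2\ge c|b_i|^2\},\qquad
x_i(g)=\langle b_i,g\rangle\mathbf 1_{K_i}(g),\qquad
W(g)=\sum_iw_i\mathbf 1_{K_i}(g).
$$
Each $K_i$ has measure $p$. Draw $g$ with density $(W(g)+\kappa)/M$ relative to $\mu$, where $M=p\sum_iw_i+\kappa\le pm+\kappa$. Given $g$, let $h$ be the sum of $r$ independent copies of
$$
y=\begin{cases}
(x_i(g)/w_i)\,e_i&\text{with probability }w_i\mathbf 1_{K_i}(g)/(W(g)+\kappa),\\
0&\text{with probability }\kappa/(W(g)+\kappa).
\end{cases}
$$
Then $h$ is $r$-sparse. With $x=x(g)$ and $W=W(g)$,
$$
\mathbb E[y\mid g]=\frac{x}{W+\kappa},\qquad
\mathbb E[\langle B^Ty,g\rangle\mid g]=\frac{|x|^2}{W+\kappa},\qquad
\mathbb E[y^TNy\mid g]\le\frac{|x|^2}{W+\kappa}.
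$$
The density of $g$ cancels the denominator, so
$$
a:=\mathbb E\langle B^Th,g\rangle=\frac rM\int|x|^2\,d\mu\ \ge\ \frac{rpc\,\|B\|_F^2}{pm+\kappa}.
$$
In $\mathbb E\,h^TNh$, the $r$ diagonal terms contribute at most $a$. Since $N\preceq I$, the cross terms contribute at most $r^2\,\mathbb E[|x|^2/(W+\kappa)^2]\le ra/\kappa$. Also $\mathbb E|B^Th|^2\ge\mathbb E\langle B^Th,g\rangle^2\ge a^2$. Therefore
$$
\mathbb E\bigl[|B^Th|^2-\theta\,h^TNh\bigr]\ge0,
\quad\text{where}\quad
\theta=\frac a{1+r/\kappa}\ge\frac{rpc\,\|B\|_F^2}{(\sqrt{pm}+\sqrt r)^2}=\frac{\omega(m)}k\|B\|_F^2 .
$$
Outcomes with $B^Th=0$ contribute nothing positive to this expectation. The other outcomes have positive probability because $a>0$, so one of them satisfies the claim. ∎

**Lemma 3.** Let $m\ge r$ and $t=r/m$. Then $\omega(m)\ge c_0\Psi(m)$ for an absolute constant $c_0>0$. If $t\le t_0$, then also $\omega(m)\ge(1-C\delta(t))\psi(t)$.

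*Proof.* For $\alpha,u\in(0,1]$, put $c=\cos^2(\pi\alpha/2)(1-u^{2/k})$. We claim that $p(c)\ge\alpha u$. This is trivial for $k=1$. For $k\ge2$, write $(g_1,g_2)=\xi(\cos\phi,\sin\phi)$, where $\phi$ is uniform and independent of $\xi$. Then
$$
\Pr[\xi^2\ge1-u^{2/k}]=u^{(k-2)/k}\ge u,\qquad \Pr[\cos^2\phi\ge\cos^2(\pi\alpha/2)]=\alpha,
$$
which proves the claim. The second term in the definition of $\omega$ equals $kct/(1+\sqrt{t/p(c)})^2$, so
$$
\omega(m)\ge\frac{kt\cos^2(\pi\alpha/2)\,(1-u^{2/k})}{\bigl(1+\sqrt{t/(\alpha u)}\bigr)^2}.
$$
Taking $\alpha=1/2$ and $u=t/e$ gives $\omega(m)=\Omega(t\min\{k,\ln(e/t)\})$. Together with $\omega(m)\ge k/m$, this proves the first bound.

For the second, let $L=\ln(1/t)$, $\alpha=1/L$ and $u=L^3t$. The denominator is $(1+1/L)^2$, the squared cosine is $1-O(L^{-2})$, and (1) gives $1-u^{2/k}\ge(1-3\delta(t))(1-t^{2/k})$. ∎

### 2.2 Iterative Sparse Encoders from Sampling

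Let $\Delta$ be a residual matrix and $A=\Delta^T\Delta$. A vector $h$ with $\Delta h\neq0$ explains variance $h^TA^2h/h^TAh$. This is at least $\beta$ exactly when $h^T(A^2-\beta A)h\ge0$. The negative part of $A^2-\beta A$ has norm at most $\beta^2/4$, which is where the square root in our bound comes from.

> **Iterative Encoder for Explained Variance**
>
> **Inputs:** $X$, scaled so that $\|X_k\|_F^2=k$; the integers $k,r$; a target $\beta$; a trace bound $m$.
>
> **Output:** an $r$-sparse encoder $H$.
>
> Start with $H$ empty. While $\mathrm{ev}(H,X)<\beta k$:
>
> 1. Let $\Delta=X-P_{XH}X$. Let $A=\Delta^T\Delta$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$.
> 2. Let $B$ have columns $\sqrt{(\lambda_i^2-\beta\lambda_i)_+}\;v_i$ for $i\le k$, and let $N=4\beta^{-2}(\beta A-A^2)_+$.
> 3. Append to $H$ the vector $h$ that Lemma 2 gives for $B$ and $N$.
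>
> Return $H$, padded with zero columns to width $k$.

**Theorem 4 (Iterative encoder).** Let $X\ne0$ have $d$ columns.

(i) Suppose that $0<\beta<1/2$, $m\ge\min\{\operatorname{rank}X,\ 4s(X)/\beta\}$ and $\beta^2\le4(1-2\beta)^2\omega(m)$. Then the algorithm stops within $k$ rounds, and $\mathrm{ev}(H,X)\ge\beta\|X_k\|_F^2$.

(ii) There is an $r$-sparse $H\in\mathbb R^{d\times k}$ with $\mathrm{sv}(H,X)\ge\frac{\omega(d)}{1+\omega(d)}\|X_k\|_F^2$.

*Proof.* Scale so that $\|X_k\|_F^2=k$, and hence $\|X\|_F^2=s(X)$.

(i) It suffices to show that each round increases $\mathrm{ev}$ by at least $\beta$. For $\lambda\ge0$ we have $(\beta\lambda-\lambda^2)_+\le\min\{\beta^2/4,\beta\lambda\}$. Thus $0\preceq N\preceq I$ and
$$
\operatorname{Tr}N\le\min\{\operatorname{rank}A,\ 4\operatorname{Tr}A/\beta\}\le m.
$$
The matrix $X^TX-A=X^TP_{XH}X$ is positive semidefinite and has trace less than $\beta k$. Hence $\sum_{i\le k}\lambda_i\ge(1-\beta)k$, and by Cauchy–Schwarz,
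$$
\|B\|_F^2\ge\sum_{i\le k}(\lambda_i-\beta)_+^2\ge k(1-2\beta)^2 .
$$
Lemma 2 therefore gives $|B^Th|^2\ge(\beta^2/4)\,h^TNh$. Since $A^2-\beta A\succeq BB^T-(\beta^2/4)N$, we obtain $h^TA^2h\ge\beta\,h^TAh$.

The columns of $B$ lie in the range of $A$ and $B^Th\ne0$, so $\Delta h\ne0$. The vector $\Delta h$ is the part of $Xh$ orthogonal to the earlier features. Appending $h$ therefore increases $\mathrm{ev}$ by
$$
\frac{|X^T\Delta h|^2}{|\Delta h|^2}=\frac{h^TA^2h}{h^TAh}\ge\beta .
$$

(ii) Put $\beta=\omega(d)/(1+\omega(d))$ and $f(H)=\|P_HV_k\Sigma_k\|_F^2\le\mathrm{sv}(H,X)$. Start with $H$ empty. While $f(H)<\beta k$, apply Lemma 2 with $B=(I-P_H)V_k\Sigma_k$, $N=I$ and $m=d$.

Since $\|B\|_F^2\ge(1-\beta)k$, we get a non-zero $r$-sparse $h$ with $|B^Th|^2\ge\beta|h|^2$. Let $h'=(I-P_H)h$. Then $B^Th'=B^Th\neq0$, and appending $h$ increases $f$ by $|B^Th|^2/|h'|^2\ge\beta$. At most $k$ rounds are needed. ∎

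**Comments.**

1. The construction is efficient at the cost of replacing $\omega$ by $(1-2\varepsilon)\omega$, for any $0<\varepsilon<1/2$. In Lemma 2, take $w_i=N_{ii}+\varepsilon m/d$ and the bound $m'=(1+\varepsilon)m$, noting that $\omega(m')\ge\omega(m)/(1+\varepsilon)$. Sampling is needed only when its bound beats the coordinate bound. In that case $a\ge\|B\|_F^2/m'$, and so $0\le\langle B^Th,g\rangle\le2rda/\varepsilon$. The variable $\langle B^Th,g\rangle^2-(1-\varepsilon)\theta\,h^TNh$ has mean at least $\varepsilon a^2$. It is therefore positive with probability at least $\varepsilon^3/(2rd)^2$, and we repeat until it is.

2. The law of $g$ is an explicit mixture of $\mu$ and the uniform laws on the sets $K_i$. The explicit values of $c$ in Lemma 3 suffice for all our bounds. The expected running time is thus polynomial in real arithmetic, given routines for the SVD and for evaluating and sampling truncated beta distributions.

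### 2.3 Lower Bound on Sparsity

For $F\in\mathbb R^{d\times k}$ with orthonormal columns, define
$$
\tau(F)=\frac1k\sup_H\|P_HF\|_F^2,
$$
where $H\in\mathbb R^{d\times k}$ is $r$-sparse. We seek $F$ with $\tau(F)$ small. The map $H\mapsto P_H$ is unstable near ill-conditioned encoders, so we cannot simply discretize the entries of $H$. We discretize the following set instead:
$$
T=\{HG:\ H\in\mathbb R^{d\times k}\text{ is $r$-sparse},\ G\in\mathbb R^{k\times k},\ \|HG\|_F=1\}.
$$
For any $Z\in\mathbb R^{d\times k}$, a non-zero $P_HZ$ is a positive multiple of a member of $T$. Hence
$$
\sup_H\|P_HZ\|_F\le\sup_{Y\in T}\langle Z,Y\rangle. \tag{3}
$$

**Lemma 5.** For $r\le d$ and $0<\eta\le1$, the set $T$ contains an $\eta$-net $\mathcal N$ in the Frobenius norm with
$$
\ln|\mathcal N|\le kr\ln(ed/r)+Ck(k+r)\ln(2/\eta).
$$

*Proof.* We use Warren's theorem [15]: if $l\ge q$, then $l$ real polynomials of degree at most $D$ in $q$ variables take at most $(4eDl/q)^q$ sign vectors in $\{\pm1\}^l$.

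There are at most $(ed/r)^{kr}$ ways to choose $k$ supports of size $r$. Fix one. The entries of $HG$ are then quadratic polynomials in $q=kr+k^2$ variables. Let $Y_1,\dots,Y_M\in T$, with $M\ge2$, arise from these supports and have pairwise distances at least $\eta$.

Draw $l=\max\{q,\lceil2\pi\eta^{-1}\ln M\rceil\}$ independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_l$. For $i\ne j$, the angle between $Y_i$ and $Y_j$ is at least $\eta$. So $\langle\Gamma_a,Y_i\rangle$ and $\langle\Gamma_a,Y_j\rangle$ have opposite signs with probability at least $\eta/\pi$. Since $\binom M2e^{-l\eta/\pi}<1$, some choice of the $\Gamma_a$ gives the $M$ points distinct sign vectors with no zero entries.

Warren's theorem now gives $M\le(8el/q)^q$. With $z=(\ln M)/q$, this implies
$$
e^z\le8e(1+2\pi z/\eta)\le Ce^{z/2}/\eta ,
$$
so $z\le C\ln(2/\eta)$. A maximal $\eta$-separated set is an $\eta$-net. Take the union of these nets over all choices of supports. ∎

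We need two tail bounds. The first controls the fine scales of $T$, and the second produces the leading constant.

**Lemma 6.** Let the rows $z_i$ of $Z\in\mathbb R^{d\times k}$ be independent with law $\mu$, and fix $Y$ with $\|Y\|_F=1$.

(i) For $u\ge0$, $\Pr[\langle Z,Y\rangle\ge u]\le e^{-ku^2/2}$.

(ii) If $k\ge3$ and $Y$ has at most $m$ non-zero rows, then for $0<x<1$,
$$
\Pr[\langle Z,Y\rangle\ge\sqrt{mx}\,]\le(1-x)^{m(k-2)/2}.
$$

*Proof.* (i) The odd moments of $\langle z_i,y\rangle$ vanish. Its moment of order $2j$ is
$$
\frac{(2j-1)!!\,|y|^{2j}}{k(k+2)\cdots(k+2j-2)}\le(2j-1)!!\,(|y|^2/k)^j.
$$
Thus $\mathbb Ee^{\langle z_i,y\rangle}\le e^{|y|^2/(2k)}$, and the Chernoff bound applies.

(ii) We may assume that there are exactly $m$ rows, by deleting or adding zero rows of $Y$ and corresponding independent rows of $Z$. Let $y_i$ be the rows of $\sqrt{mx}\,Y$. On the event in question,
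$$
\sum_i|z_i-y_i|^2=m-2\sqrt{mx}\,\langle Z,Y\rangle+mx\le m(1-x).
$$
By the AM–GM inequality, $\prod_i|z_i-y_i|^{2-k}\ge(1-x)^{-m(k-2)/2}$. Newton's shell theorem states that $\mathbb E|z_i-y|^{2-k}=\max\{1,|y|\}^{2-k}\le1$ for every $y\in\mathbb R^k$. Independence and Markov's inequality finish the proof. ∎

**Theorem 7 (A subspace far from all sparse encoders).** There is an absolute constant $C_0\ge2$ with the following property. For $d\ge\max\{r,C_0k\}$, there is $F\in\mathbb R^{d\times k}$ with orthonormal columns such that:

(i) every row of $F$ has squared norm at most $(1+C\sqrt{k/d})\,k/d$;

(ii) $\tau(F)\le C\,\Psi(d)$;

(iii) if $k\le r$ and $t=r/d\le t_0$, then $\tau(F)\le(1+C\delta(t))\,\psi(t)$.

*Proof.* Take $Z$ as in Lemma 6, and put $S=\sup_{Y\in T}\langle Z,Y\rangle$ and $L=\ln(d/r)$. We use at most three events, each of probability at least $3/4$, so some $Z$ satisfies all of them.

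*Orthonormalization.* A $d\times k$ matrix with independent isotropic rows of bounded sub-Gaussian norm has least singular value at least $\sqrt d-C\sqrt k$ with probability at least $3/4$ [13, Theorem 5.39]. This applies to $\sqrt k\,Z$ by Lemma 6(i). For large $C_0$ it gives
$$
\|(Z^TZ)^{-1}\|_2\le(1+C\sqrt{k/d})\,k/d.
$$
Set $F=Z(Z^TZ)^{-1/2}$. Then (i) holds, and (3) gives
$$
\tau(F)\le(1+C\sqrt{k/d})\,S^2/d. \tag{4}
$$
Every $Y\in T$ has at most $kr$ non-zero rows, so Cauchy–Schwarz gives $S^2\le kr$.

*Chaining.* For $j\ge0$, Lemma 5 provides a $2^{-j}$-net $\mathcal N_j\subset T$ with
$$
\ln|\mathcal N_j|\le E_j:=kr(L+1)+C_1k(k+r)(j+1),
$$
where $C_1\ge1$ is absolute. Consider the inequalities
$$
\langle Z,Y'\rangle\le\sqrt{6E_0/k}\qquad(Y'\in\mathcal N_0),
$$
$$
\langle Z,Y''-Y'\rangle\le\|Y''-Y'\|_F\sqrt{6E_{j+1}/k}\qquad(j\ge0,\ Y'\in\mathcal N_j,\ Y''\in\mathcal N_{j+1}).
$$
By Lemma 6(i), the probability that any of them fails is at most $\sum_{j\ge0}e^{-E_j}\le\sum_{j\ge0}e^{-2(j+1)}<1/4$.

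For $Y\in T$, let $Y^{(j)}$ be a nearest point of $\mathcal N_j$. Then $\|Y^{(j+1)}-Y^{(j)}\|_F\le2^{1-j}$. Summing over $j\ge J$ and using $E_{J+i}\le(1+i)E_J$ gives, for every $J\ge0$,
$$
S\le\max_{Y\in\mathcal N_J}\langle Z,Y\rangle+C\,2^{-J}\sqrt{E_J/k}. \tag{5}
$$
With $J=0$ we get $S^2\le C(k+r(L+1))$. Together with $S^2\le kr$ and (4), this proves (ii).

*The leading constant.* Now let $k\le r$ and $t\le t_0$, and put $x_0=1-t^{2/k}$. By (4), it suffices to prove
$$
S^2\le(1+C\delta(t))\,kr\,x_0 .
$$
For $k\le2$ this follows from $S^2\le kr$ and $x_0\ge1-t$.

For $k\ge3$, choose $J=\lceil2\log_2L\rceil$ and $L'=(E_J+2)/(kr)$. Since $k\le r$, we have $L\le L'\le L+C\ln L$. Put $x=1-e^{-2L'/(k-2)}$. By Lemma 6(ii) with $m=kr$, the maximum in (5) exceeds $\sqrt{krx}$ with probability at most $e^{E_J-krL'}=e^{-2}<1/4$. Outside this event,
$$
S\le\sqrt{krx}+C\sqrt r\,L^{-3/2}.
$$
By (2), $kx_0\ge1/2$, so the last term is $O(L^{-3/2})\sqrt{krx_0}$.

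It remains to compare $x$ with $x_0$. Let $z=2L/k$, so that $x_0=1-e^{-z}$. Then $2L/(k-2)-z=2z/(k-2)\le3z^2/L$. Using $z^2/2\le e^z-1$,
$$
1-e^{-2L/(k-2)}\le x_0+3z^2e^{-z}/L\le(1+6/L)\,x_0 .
$$
By (1), $x\le(L'/L)(1+6/L)x_0\le(1+C\delta(t))x_0$. This proves (iii). ∎

The matrix $X=F^T$ is already hard for the symmetric decoder. The optimal decoder can amplify a weak signal, so against it we add noise.

**Lemma 8.** Let $F\in\mathbb R^{d\times k}$ have orthonormal columns, let $0<\nu\le1$, and put
$$
X=\bigl(FF^T+\nu(I-FF^T)\bigr)^{1/2}.
$$
Then $\|X_k\|_F^2=k$ and $s(X)=k+\nu(d-k)$. Every $H\in\mathbb R^{d\times k}$ satisfies
$$
\mathrm{ev}(H,X)\le k\nu+\|P_HF\|_F^2/\nu .
$$

*Proof.* The first two claims follow from the spectrum of $A=X^TX$. Choose an orthonormal basis $Q$ of the range of $H$ for which $Q^TFF^TQ$ is diagonal, with entries $c_i\in[0,1]$. Then
$$
\mathrm{ev}(H,X)=\operatorname{Tr}\bigl((Q^TAQ)^{-1}Q^TA^2Q\bigr)=\sum_i\frac{c_i+\nu^2(1-c_i)}{c_i+\nu(1-c_i)}. \tag{6}
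$$
There are at most $k$ terms, each denominator is at least $\nu$, and $\sum_ic_i=\|P_HF\|_F^2$. ∎

### 2.4 The Optimal Trade-off

**Theorem 9 (Worst-case explained variance).**

(a) For all $k,r\ge1$ and $\rho,s,d\ge\max\{k,r\}$,
$$
R_{\rm rank}(\rho)=\Theta\bigl(\sqrt{\Psi(\rho)}\bigr),\qquad R_{\rm eff}(s)=\Theta(\Psi(s)),\qquad R_{\rm sym}(d)=\Theta(\Psi(d)).
$$

(b) For $1\le k\le r$ and $t\le t_0$,
$$
\begin{aligned}
R_{\rm rank}(\rho)&=(1+O(\delta(t)))\cdot2\sqrt{kt(1-t^{2/k})}, &&t=r/\rho,\\
R_{\rm eff}(s)&=(1+O(\delta(t)))\cdot kt(1-t^{4/k}), &&t=r/s,\\
R_{\rm sym}(d)&=(1+O(\delta(t)))\cdot kt(1-t^{2/k}), &&t=r/d.
\end{aligned}
$$

*Proof.* In (b), write $L=\ln(1/t)$ and $\delta=\delta(t)$. By (2), $\sqrt{\psi(t)}\le\sqrt{2tL}=O(\delta)$.

For the upper bounds in (a), we may assume that the parameter $\rho$, $s$ or $d$ is at least $C_0k$. Otherwise $\Psi\ge1/C_0$, and all three ratios are at most one. In (b) this assumption is automatic. Below, $F$ is the matrix from Theorem 7 and $\tau=\tau(F)\in(0,1]$.

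*Symmetric decoder.* Theorem 4(ii) and the instance $X=F^T$ give
$$
\frac{\omega(d)}{1+\omega(d)}\le R_{\rm sym}(d)\le\tau .
$$
Lemma 3 and Theorem 7 now give both (a) and (b).

*Bounded rank.* Apply Theorem 4(i) with $m=\rho$ and $\beta=2\sqrt{\omega(\rho)}/(1+4\sqrt{\omega(\rho)})$. Apply Lemma 8 with $d=\rho$ and $\nu=\sqrt\tau$. Together these give
$$
\frac{2\sqrt{\omega(\rho)}}{1+4\sqrt{\omega(\rho)}}\le R_{\rm rank}(\rho)\le2\sqrt\tau .
$$
Again Lemma 3 and Theorem 7 give both claims.

*Bounded effective rank: the instance.* For an integer $d\ge s$, apply Lemma 8 with $\nu=(s-k)/d$. The resulting matrix has effective rank at most $s$, so
$$
R_{\rm eff}(s)\le\frac sd+\frac{\tau d}{s-k}. \tag{7}
$$
For (a), take $d=\lceil s^2/r\rceil$. Then $s/d\le r/s\le\Psi(s)$ and $s-k\ge s/2$. Also $ed/r\le(es/r)^2$, so $d\,\Psi(d)\le2s\,\Psi(s)$. Thus the right side of (7) is $O(\Psi(s))$.

For (b), take $d=\lceil rL/t^2\rceil$, so that $\ln(d/r)\le2L+\ln L+1$. Theorem 7(iii) and (1) give
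$$
\tau d\le(1+C\delta)\,kr(1-t^{4/k}).
$$
Moreover $s-k\ge(1-t)s$, and (2) gives $s/d\le t/L\le(2/L)\,kt(1-t^{4/k})$. Substituting in (7) proves the upper bound.

*Bounded effective rank: the encoder.* We apply Theorem 4(i) with $m=4s/\beta$.

For (a), take $\beta=\min\{c_0/4,1/8\}\,\Psi(s)\le1/4$. The function $m\Psi(m)$ is non-decreasing and $m\ge s$, so
$$
4(1-2\beta)^2\omega(m)\ge c_0\Psi(m)\ge c_0\,\frac{s\Psi(s)}m=\frac{c_0\beta\Psi(s)}4\ge\beta^2 .
$$

For (b), let $\beta_0=kt(1-t^{4/k})\le4tL$, and consider any $0<\beta\le\beta_0$. Then $t':=r/m=\beta t/4\le t^2L$, so $\ln(1/t')\ge2L-\ln L$. Lemma 3 and (1) give
$$
4(1-2\beta)^2\omega(m)\ge(1-C\delta)\,4kt'(1-t^{4/k})=(1-C\delta)\,\beta\beta_0 ,
$$
where $C$ does not depend on $\beta$. Hence $\beta=(1-C\delta)\beta_0$ satisfies the hypotheses of Theorem 4(i). ∎

**Comments.**

1. The hard instance for $R_{\rm rank}$ has exactly $\rho$ columns. The same bounds therefore hold for the optimal decoder when we restrict the dimension instead of the rank.

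2. Suppose $r$-sparse encoders keep a fraction $\beta$ of the variance on all rank-$\rho$ inputs, and $k$ is at most a small constant times $\beta^2\rho$. Part (a) forces $r=\Omega(\beta^2\rho/\ln(e/\beta))$. So the linear dependence on the rank that arises in [10, Theorem 2] is necessary for every algorithm.

**Corollary 10 (Batch encoders).** Let $k\le r$ and $t\le t_0$. If $H$ is restricted to combined sparsity $r$, then the three ratios in Theorem 9(b) are at most $1+O(\sqrt t)$ times $2\sqrt t$, $t$ and $t$, respectively.

*Proof.* The range of $H$ lies in a coordinate subspace of dimension $r$. By Theorem 7(i),
$$
\|P_HF\|_F^2/k\le(1+C\sqrt{k/d})\,r/d.
$$
Use this bound in place of $\tau$ in the three instances above. For bounded rank take $\nu=\sqrt t$, and in (7) take $d=\lceil r/t^3\rceil$. ∎

Separate supports let an encoder read up to $kr$ variables. For fixed $k$, this multiplies the worst-case symmetric variance by asymptotically $k$. As $k$ grows, Theorem 7 shows that the variance stops increasing at $(2+o(1))\,t\ln(1/t)$.

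### 2.5 One Feature

**Theorem 11 (Exact ratio for $k=1$).** Let $k=1$, $1\le r\le\rho$ and $t=r/\rho$. Then
$$
R_{\rm rank}(\rho)=\frac{2\sqrt t}{1+\sqrt t}.
$$

*Proof.* Write $\beta$ for the right side.

For the instance, use Lemma 8 with $d=\rho$, $F=\rho^{-1/2}(1,\dots,1)^T$ and $\nu=\beta/2$. An $r$-sparse unit vector $h$ has $c_1=\langle h,F\rangle^2\le t$. The expression (6) is increasing in $c_1$. At $c_1=t$, its denominator is $\sqrt t$ and its numerator is $2t/(1+\sqrt t)$, so it equals $\beta$.

For the encoder, let $X=U\Sigma V^T$ have rank $q\le\rho$ and singular values $1=\sigma_1\ge\dots\ge\sigma_q>0$. The rows $y_i\in\mathbb R^q$ of $V$ satisfy $\sum_iy_iy_i^T=I_q$. We choose rows greedily to approximate $e_1\in\mathbb R^q$.

Suppose $j<q$ independent rows have been chosen. Let $e'$ and $y_i'$ be the parts of $e_1$ and $y_i$ orthogonal to their span. Then
$$
\sum_i\langle e',y_i'\rangle^2=|e'|^2,\qquad \sum_i|y_i'|^2=q-j.
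$$
So adding a suitable row with $y_i'\ne0$ multiplies $|e'|^2$ by at most $1-1/(q-j)$. After $\min\{r,q\}$ steps the product telescopes, and $|e'|^2\le1-t$.

Hence there is an $r$-sparse $h$ for which $z=V^Th$ is a unit vector with $z_1^2\ge t$. With $A=X^TX$, we have $h^TAh>0$ and
$$
h^T(A^2-\beta A)h=\sum_iz_i^2\Bigl(\sigma_i^2-\frac\beta2\Bigr)^2-\frac{\beta^2}4\ \ge\ t\Bigl(1-\frac\beta2\Bigr)^2-\frac{\beta^2}4=0 .
$$
Thus $\mathrm{ev}(h,X)\ge\beta$. ∎

For example, keeping half the variance of the top principal component takes exactly $\lceil\rho/9\rceil$ variables in the worst case. With the symmetric decoder it takes $\lceil d/2\rceil$.

## 3 Discussion

Magdon-Ismail and Boutsidis showed that relative error in the information loss is available at a sparsity independent of the rank. For explained variance this is impossible, and Theorem 9 gives the trade-off that holds instead. The theorem also measures two design choices discussed in their paper. Optimizing the decoder raises the worst-case fraction from $\psi$ to $2\sqrt\psi$. Giving each feature its own support is necessary for optimality.

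We have not determined the leading constant when $k>r$, or when $k\ge2$ and $t$ is a fixed constant. In those regimes Theorem 9 gives only the order. It is also open whether the iterative algorithm of [10], with its original inner step, attains the bounds proved here.
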